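# Well-calibrated predictions from arbitrary hypergraphical models in expected polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk's confidence transducers are exactly valid in every hypergraphical model, but his efficient algorithms require a junction tree. We construct a randomised transducer that works for all hypergraphical structures. Its expected running time is polynomial in the number of examples and the size of the structure. Under every distribution that agrees with the model, its p-values are exactly independent and uniform, even given the current object. For independent examples from a positive distribution in the model, its prediction regions are asymptotically the smallest possible, for every object and significance level. When the clusters have boundedly many variables, the number of examples needed for a given accuracy is polynomial in the size of the structure and the inverse of a non-degeneracy parameter.

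The transducer forgets a few attributes of each past object, and in general some forgetting is necessary. Under the Learning With Errors assumption, there is a simple family of logistic regression problems on which every polynomial-time predictor that is exactly valid for all designs is asymptotically uninformative. On the same family, every polynomial-time test that is exactly similar for all designs is asymptotically powerless.

## 1 Introduction

Vovk (2004) proved that any on-line compression model (OCM) turns data into independent uniform p-values. To use this result one has to compute with the model's backward kernel. For hypergraphical models, known in statistics as hierarchical log-linear models, his algorithms are efficient only if the clusters form a junction tree. There are serious obstacles beyond that case. Deciding whether three two-way tables come from one data set is NP-complete (Irving and Jerrum, 1994). The Markov bases of Diaconis and Sturmfels (1998) can be arbitrarily complicated (De Loera and Onn, 2006). The general samplers for the backward kernel are either exact with no polynomial time bound (Mano and Takayama, 2021) or approximate (Mano, 2025). One can fall back on exchangeability, but this gives up two things the model offers: informative predictions that are valid given an object never seen before, and informative predictions at significance levels far below $1/n$.

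In this paper we remove the junction tree. In §2 we define an OCM that keeps, besides the marginal tables, all but a few values of each example. In §3 we construct the transducer and state the two main results: it is exactly valid and runs in expected polynomial time for every structure (proved in Appendix A), and it is asymptotically optimal for positive distributions (proved in Appendix B). The main tool is a local limit theorem whose remainder has a small, bounded, unbiased estimate, under a condition that can be checked from the summary. In §4 the same tool gives exact Monte Carlo tests. In §5 we show that, under a standard cryptographic assumption, exact validity given *all* the objects cannot be had efficiently. Earlier work and the origins of the techniques are discussed in Appendix C. Our polynomials have high degree, and we make no claim that the algorithm is practical as it stands.

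## 2 Hypergraphical models and schedules

A *hypergraphical structure* $(V,\mathcal E,\Xi)$ consists of:

- a finite set $V$ of *variables*;
- a family $\mathcal E$ of non-empty *clusters* $E\subseteq V$ whose union is $V$;
- for each $v\in V$, a finite set $\Xi(v)$ of at least two possible values.

We write $\operatorname{conf}(S)$ for the set of configurations (assignments of values) on $S\subseteq V$, and $k$ for the largest number of variables in a cluster. The example space is $\mathbf Z:=\operatorname{conf}(V)$. One variable $\ell$ is the label, so an example is a pair $z=(x,y)$ with $y\in\mathbf Y:=\Xi(\ell)$. For vectors, $|\cdot|$ is the Euclidean norm.

Call one value of each variable $0$. A *feature* is a pair $j=(F,a)$, where $F$ is a non-empty subset of a cluster and $a\in\operatorname{conf}(F)$ never takes the value $0$. Put $\phi_j(z):=1$ if $z|_F=a$ and $\phi_j(z):=0$ otherwise. This defines $\phi:\mathbf Z\to\{0,1\}^d$, where $d$ is the number of features.

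The constants and the $\phi_j$ with $F\subseteq E$ span all functions of $z|_E$. Hence, for a given $n$, the vector
$$t_n:=\phi(z_1)+\dots+\phi(z_n)$$
carries the same information as the contingency tables on the clusters. A distribution $P$ on $\mathbf Z^\infty$ *agrees* with the hypergraphical model if, for each $n$, the probability of $z_1,\dots,z_n$ depends only on $t_n$. This is the definition of (Vovk, 2004) specialised to these models. The main examples are the powers $q_\beta^\infty$ of
$$q_\beta(z)\propto e^{\beta\cdot\phi(z)},\qquad \beta\in\mathbb R^d .$$
The $q_\beta$ are precisely the positive distributions that factorise over the clusters.

A *schedule* is a periodic sequence $S_1,S_2,\dots$ of subsets of $V$, each containing $\ell$. It is *covering* if every cluster is contained in some $S_i$. If its period is $J$, its *size* is
$$D:=\sum_{i=1}^J|\operatorname{conf}(S_i)| .$$
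For a covering schedule, $d$, $J$ and $|\mathbf Y|$ are at most $D$. The *standard schedule* runs cyclically through the sets $E\cup\{\ell\}$, $E\in\mathcal E$. It is covering, and its size is at most the square of the *size of the structure*, $\sum_{E\in\mathcal E}|\operatorname{conf}(E)|$.

Given a schedule, let $w_i$ be the restriction of $z_i$ to $V\setminus S_i$. The *slice* $C_i$ is the set of examples that extend $w_i$. We use the OCM with summaries
$$\sigma_n:=(t_n,w_1,\dots,w_n)$$
and uniform conditional distributions. Let $N(\sigma)$ be the number of data sequences with summary $\sigma$, and put $\sigma_n\downarrow z:=(t_n-\phi(z),w_1,\dots,w_{n-1})$. The backward kernel gives the last example the distribution
$$B_n(z\mid\sigma_n)=\frac{N(\sigma_n\downarrow z)}{N(\sigma_n)},\qquad z\in C_n. \tag{1}$$
If $P$ agrees with the hypergraphical model, then, given $\sigma_n$ and $z_{n+1},z_{n+2},\dots$, all sequences with summary $\sigma_n$ are equally likely. So (1) is the conditional distribution of $z_n$, and the schedule adds no assumption about the data.

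Informally, the values on $S_i$ are entered in the tables and then forgotten. The schedule $S_i=V$ gives the original hypergraphical OCM, but its size $|\mathbf Z|$ is usually exponential. The schedule $S_i=\{\ell\}$ remembers all objects, as the Gauss linear model does, but is not covering. The standard schedule lies between the two. Its slices are small enough to be listed, yet they prevent $t_n$ from having any hidden arithmetic structure (Lemma 2).

## 3 The transducer and the main results

Fix a covering schedule. Running times refer to a Turing machine with fair coins. Continuous random numbers are generated digit by digit, as far as a comparison requires.

For a summary $\sigma_n$ and $\beta\in\mathbb R^d$, let $\nu_i^\beta$ be the distribution on $C_i$ proportional to $e^{\beta\cdot\phi(z)}$. Put $K:=d(2k)^k$ and
$$\mu(\beta):=\sum_{i=1}^n\sum_{z\in C_i}\nu_i^\beta(z)\phi(z),\qquad g_i(\beta):=\min_{z\in C_i}\nu_i^\beta(z),$$
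$$\lambda(\beta):=\frac1{K^2}\min_{E\in\mathcal E}\ \sum_{i<n:\,E\subseteq S_i}g_i(\beta)^2 .$$

From $\sigma_n$ we compute two things, deterministically and in polynomial time (see Appendix A). The first is a rational vector $\hat\beta$ with
$$|\mu(\hat\beta)-t_n|\le1. \tag{2}$$
The second is a rational number $\eta\in[\eta_0,2\eta_0]$, where
$$r:=\sqrt{18d\ln(2\pi n)},\qquad \eta_0:=3r^3\sqrt{d/\lambda(\hat\beta)} \tag{3}$$
(we set $\eta:=\infty$ if $\lambda(\hat\beta)=0$). The summary is *regular* if $\eta\le1/4$.

**Lemma 1** *Let $\sigma_n$ be regular. There are random variables $W_z$, $z\in C_n$, such that always $|W_z-1|\le\eta$ and*
$$B_n(z\mid\sigma_n)\propto\nu_n^{\hat\beta}(z)\,\mathbb E W_z,\qquad z\in C_n. \tag{4}$$
*If $U$ is uniform in $[0,1]$, a fresh copy of $W_z$ can be compared with $(1+\eta)U$ in expected time polynomial in $n$ and $D$.*

At trial $n$ the transducer receives $z_n=(x_n,y_n)$ and proceeds as follows, all random numbers being independent.

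1. Update $\sigma_{n-1}$ to $\sigma_n$ and compute $\hat\beta$ and $\eta$. Draw $\theta_n$ uniformly from $[0,1]$. If $\sigma_n$ is not regular, output $p_n:=\theta_n$ and stop.

2. Draw $h_y$, $y\in\mathbf Y$, uniformly from $[0,n^{-1/2}]$. Let $\prec$ order the labels by increasing *score* $\hat\beta\cdot\phi(x_n,y)+h_y$. With $\hat q(y):=q_{\hat\beta}(y\mid x_n)$, the *plug-in p-value* is
$$\hat p_n:=\sum_{y\prec y_n}\hat q(y)+\theta_n\hat q(y_n).$$

3. Draw $U$ uniformly from $[0,1]$. If $(1+\eta)U<1-\eta$, output $p_n:=\hat p_n$. Otherwise draw a fresh copy of $W_{z_n}$, and if $(1+\eta)U<W_{z_n}$, output $p_n:=\theta_n$. If nothing has been output, repeat this step.

The prediction region $\Gamma_n^{(\delta)}$ at significance level $\delta\in(0,1)$ consists of the labels $y$ for which the trial, run on $(x_n,y)$, gives $p_n>\delta$. The same random numbers are used for all $y$.

**Theorem 1** *Consider any hypergraphical structure with a covering schedule of size $D$.*

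*(a) For every data sequence and rational $\delta$, the region $\Gamma_n^{(\delta)}$ is computed in expected time polynomial in $n$, $D$ and the length of $\delta$. The polynomial does not depend on the structure.*

*(b) Let the examples be generated by a distribution that agrees with the hypergraphical model. Then, for each $n$, the p-values $p_1,\dots,p_n$ are independent and uniform in $[0,1]$ conditionally on $x_n$ and $w_1,w_2,\dots$ .*

In particular, the errors $y_n\notin\Gamma_n^{(\delta)}$ are independent events of probability $\delta$, so the predictor is well-calibrated. The probability of error is also exactly $\delta$ given the current object and the record of earlier errors.

To state efficiency, suppose the examples come from $q_\beta^\infty$, and put
$$\operatorname{opt}(x,\delta):=\min\Bigl\{\sum_y(1-a_y):\ a\in[0,1]^{\mathbf Y},\ \sum_y a_y\,q_\beta(y\mid x)\le\delta\Bigr\}.$$
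Here $a_y$ stands for the probability of excluding $y$. No predictor whose error probability given $x_n=x$ is at most $\delta$ has a smaller expected size given $x_n=x$, even if it knows $\beta$. We measure the non-degeneracy of $q_\beta$ by
$$\gamma:=\min_{i\le J}\mathbb E\,g_i(\beta)^2 .$$
Since $\gamma$ is defined by averages, it can be large even when some labels are extremely unlikely for most objects.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let the schedule be covering and the examples be generated by $q_\beta^\infty$. For every $n\ge2$, every object $x$ and every $\delta\in(0,1)$,*
$$\mathbb E\bigl(|\Gamma_n^{(\delta)}|\bigm| x_n=x\bigr)\le\operatorname{opt}(x,\delta)+\epsilon_n,\qquad 
\epsilon_n:=\frac{C(2k)^{2k}D^7}{\gamma}\,\frac{(\ln n)^{3/2}}{\sqrt n}.$$

The excess $\epsilon_n$ depends neither on $x$ nor on $\delta$. The theorem therefore covers unseen objects and exponentially small significance levels. For bounded $k$, any prescribed excess $\epsilon$ is reached at a sample size polynomial in $D$, $1/\gamma$ and $1/\epsilon$. For distributions with zeros, Theorem 1 still applies but we prove no efficiency bound.

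## 4 Contingency tables and the Ising model

Lemma 1 also lets us run the backward kernel itself.

**Proposition 1** *Let the schedule be covering.*

*(a) If $\sigma_n$ is regular, $B_n(\cdot\mid\sigma_n)$ can be sampled exactly in expected time polynomial in $n$ and $D$.*

*(b) Under $q_\beta^\infty$, if $m\ge2$ and $\epsilon_m\le1$, then with probability at least $1-6D/m$ all of $\sigma_m,\sigma_{m+1},\dots$ are regular.*

**Proof** For (a), draw $z$ from $\nu_n^{\hat\beta}$, accept it if $(1+\eta)U<W_z$, and repeat until acceptance. Each attempt succeeds with probability at least $3/5$, and the output has distribution (4).

For (b), Appendix B shows that if $\epsilon_n\le D$, then $\sigma_n$ is irregular with probability at most $3D/n^2$. For large $C$ the condition $\epsilon_m\le1$ forces $m>e^3$, and $\epsilon_n$ decreases from there on. It remains to sum over $n\ge m$. ∎

This gives exact tests of the model. Let $\tau\le n$ be the last trial whose summary is irregular ($\sigma_1$ always is), and call $z_{\tau+1},\dots,z_n$ the *tail* of the data. Running the sampler backwards from $\sigma_n$ until it meets an irregular summary produces a copy of the tail, with the values on the sets $S_i$ redrawn.

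Under any distribution that agrees with the model, the real tail and its copies are independent and identically distributed given $\sigma_n$. So the randomised rank of any statistic of the real tail among its values on the copies is an exactly uniform p-value, as in (Barnard, 1963). No Markov basis or mixing time is involved. By (b), for a positive distribution the number of examples left out of the tail does not grow with $n$.

If $|\mathbf Z|$ is moderate we can take $S_i=V$, and then (1) is the kernel of the original hypergraphical model. An example is the model of no three-way interaction, with three variables and the three pairs as clusters. There $D$ is the number of cells in the full table.

In the Ising model the variables are binary and the clusters are the edges of a graph. The standard schedule has $D\le8|\mathcal E|$ and $k=2$. Suppose that changing one variable never changes $\beta\cdot\phi$ by more than $\Lambda$. Then $g_i(\beta)\ge e^{-3\Lambda}/8$, so $\gamma\ge e^{-6\Lambda}/64$. For each fixed $\Lambda$ we thus obtain polynomial time and polynomial sample size on all graphs, whatever their degrees or treewidth. For large $\Lambda$ this class contains models whose normalising constants are NP-hard to approximate (Sly and Sun, 2014).

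## 5 Logistic model

In the Gauss linear model, predictions are exactly valid given all the objects. We now show that the discrete analogue of this property is computationally out of reach.

Take binary variables $\ell,v_0,v_1,\dots,v_{\kappa^2}$ and the clusters $\{\ell,v_j\}$; this structure even has a junction tree. Write $x_{ij}$ for the value of $v_j$ in $x_i$, and call $X=(x_1,\dots,x_n)$ the *design*. Given $X$, the distributions $q_\beta^\infty$ make the labels follow logistic regression with an arbitrary intercept and arbitrary coefficients.

A randomised predictor is *design-valid* if $\mathbb P(y_n\notin\Gamma_n\mid X)=\delta$ for every design and all parameter values. A randomised test of the hypothesis that the coefficient of $v_0$ is zero is *similar* if it rejects with probability exactly $\delta$ for every design and all values of the other parameters.

Let $P_\kappa$ generate independent examples in which $y$ is a fair coin, $v_0$ is $y$ flipped with probability $0.01$, and $v_1,\dots,v_{\kappa^2}$ are independent fair coins. It has the form $q_\beta^\infty$.

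We use the decision version of Learning With Errors with polynomial parameters, a standard assumption supported by worst-case reductions from lattice problems (Regev, 2009; Peikert et al., 2017).

**Assumption (LWE)** For every polynomial $n=n(\kappa)$ there are an efficiently computable, polynomially bounded power of two $Q\ge2n$ and a distribution $\chi$ on $\mathbb Z$, with $\chi\{|e|\ge Q/(4n^2)\}=o(1/n)$, such that the following holds. Let $s,a_1,\dots,a_n$ be uniform in $\mathbb Z_Q^\kappa$ and $e_1,\dots,e_n\sim\chi$, all independent. Every randomised polynomial-time algorithm has advantage $o(1)$ in distinguishing the $n$ vectors $(a_i,\,a_i\cdot s+e_i)$ from $n$ independent uniform elements of $\mathbb Z_Q^{\kappa+1}$.

**Theorem 3** *Assume LWE. Fix $\delta\in(0,1)$ and a polynomial $n=n(\kappa)$, and consider algorithms whose expected running time is polynomial on all inputs. Under $P_\kappa$, as $\kappa\to\infty$:*

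*(a) every design-valid predictor has $\mathbb E|\Gamma_n|\to2(1-\delta)$;*

*(b) every similar test has power tending to $\delta$.*

These are the values obtained by ignoring the data.

**Proof** We hide encrypted bits in the irrelevant attributes. Let $A$ be the power of two with $n<A\le2n$. Given $c_1,\dots,c_n\in\mathbb Z_Q^{\kappa+1}$, draw the pairs $(y_i,x_{i0})$ as under $P_\kappa$. Put $m_i:=\mathbb I_{\{i=n\}}$ in case (a) and $m_i:=x_{i0}$ in case (b). Obtain $c_i'$ by adding $m_iQ/A$ to the last coordinate of $c_i$. Use the binary digits of $c_i'$ as $x_{i1},x_{i2},\dots$, and fill the remaining places with fair coins. This is possible because $(\kappa+1)\log_2Q\le\kappa^2$ for large $\kappa$. If the $c_i$ are uniform, the resulting data have distribution $P_\kappa$.

Suppose instead that $c_i=(a_i,a_i\cdot s+e_i)$. With probability $1-o(1)$ all $|e_i|<Q/(4n^2)$. Condition on such $e_i$, on $s$ and on $X$. The label vector $\mathbf y$ then has the same conditional distribution as under $P_\kappa$, namely
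$$P_\kappa(\mathbf y\mid X)\propto99^{\sum_iy_i(2x_{i0}-1)}. \tag{5}$$

For every $\mathbf y\in\{0,1\}^n$, the counts $\sum_iy_ix_{ij}$, $j\ge1$, determine $\sum_iy_ic_i'$. Together with the fixed $s$, they therefore determine
$$\frac QA\sum_iy_im_i+\sum_iy_ie_i\pmod Q.$$
The second sum is less than $Q/(2A)$ in absolute value, and $0\le\sum_iy_im_i<A$. Hence these counts determine $\sum_iy_im_i$.

Let $t(\mathbf y)$ consist of $\sum_iy_i$ and the counts $\sum_iy_ix_{ij}$, taken over $j\ge0$ in case (a) and over $j\ge1$ in case (b). Let $f(\mathbf y)$ be the probability, over the algorithm's coins, of an error in case (a) and of a rejection in case (b). The hypothesis on the algorithm says that
$$\sum_{\mathbf y}(f(\mathbf y)-\delta)\,e^{b\cdot t(\mathbf y)}=0\quad\text{for all real vectors }b.$$
Distinct exponentials are linearly independent, so $f-\delta$ sums to zero over each level set of $t$.

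In case (b), the function (5) is constant on these level sets. The test therefore rejects with probability exactly $\delta$.

In case (a), both (5) and $y_n$ are constant on the level sets. The probability of error given $y_n=y$ is therefore $\delta$ for both values of $y$. Under our conditioning $\Gamma_n$ is independent of $y_n$, so each label is excluded with probability exactly $\delta$.

Consider the distinguisher that builds the data and outputs the decision of the test or, in case (a), whether a uniformly random label is excluded. On LWE input it says yes with probability $\delta+o(1)$. On uniform input this probability is the power of the test, or $1-\mathbb E|\Gamma_n|/2$. If the theorem failed, the advantage would exceed some $\alpha>0$ for infinitely many $\kappa$. Stopping the algorithm after $4/\alpha$ times its expected-time bound would leave an advantage of at least $\alpha/2$, contradicting LWE. ∎

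For instance, at $\delta=0.05$ the limit in (a) is $1.9$, whereas $\operatorname{opt}(x,\delta)=95/99$. The standard schedule forgets one bit of each object, and has $D=4(\kappa^2+1)$ and $\gamma=0.005^2$. By Theorem 2, our transducer attains $95/99+o(1)$ for $n=\kappa^{29}$.

**Remark** The obstacle is computational. Let $n\ge\kappa^3$ and $\delta=0.05$, and let $t$ be as in case (a). Under $P_\kappa$ the labels are independent given $X$. By symmetry, the mutual information satisfies
$$I(y_n;t\mid X)\le\frac{H(t\mid X)}n\le\frac{(\kappa^2+2)\ln(n+1)}n\to0 .$$
So $\mathbb P(y_n\ne x_{n0}\mid X,t)\to0.01$ in probability, and this remains true given the event $y_n\neq x_{n0}$. Consider the randomised confidence transducer for the schedule $S_i=\{\ell\}$ with strangeness $\mathbb I_{\{y_n\ne x_{n0}\}}$. It is design-valid, and it excludes the label $1-x_{n0}$ with probability tending to one.

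## A Appendix: Proof of Theorem 1

### Computing $\hat\beta$ and $\eta$

The function
$$L(\beta):=\sum_{i=1}^n\ln\sum_{z\in C_i}e^{\beta\cdot\phi(z)}-\beta\cdot t_n=-\sum_{i=1}^n\ln\nu_i^\beta(z_i)$$
depends on the data only through $\sigma_n$. It is non-negative, and $L(0)\le n\ln D$. Its gradient is $\mu(\beta)-t_n$, and its Hessian is at most $ndI$.

Start from $\beta=0$. Compute a vector $a$ with coordinates in $(4d)^{-1}\mathbb Z$ that is within $1/4$ of the gradient. If $|a|\le3/4$, stop: (2) holds. Otherwise replace $\beta$ by $\beta-a/(nd)$ and repeat. Such a step lowers $L$ by at least
$$\frac{|a|^2/2-|a|/4}{nd}\ge\frac3{32nd}.$$
There are therefore at most $11n^2d\ln D$ steps, each of length at most $2$. So $\hat\beta$ has polynomial norm and polynomial bit length.

Consequently all $\nu_i^{\hat\beta}(z)$ and $\hat q(y)$ are at least $2^{-\operatorname{poly}(n,D)}$. Whether $\lambda(\hat\beta)=0$ depends only on the schedule and $n$. If it is positive, $\eta_0$ can be approximated to within a constant factor in polynomial time, which gives $\eta$.

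### Aperiodicity

Given $\beta$, let $\zeta_i\sim\nu_i^\beta$ be independent, and put
$$T:=\phi(\zeta_1)+\dots+\phi(\zeta_{n-1}),\qquad\Psi(u):=\mathbb E\,e^{\mathrm iu\cdot T}.$$

**Lemma 2** *For all $\beta$, all slices $C_1,\dots,C_{n-1}$ and all $u\in[-\pi,\pi]^d$,*
$$|\Psi(u)|\le e^{-\lambda(\beta)|u|^2/2}.$$
*In particular, the covariance matrix of $T$ is at least $\lambda(\beta)I$.*

**Proof** Fix $u\ne0$, and write $\|\cdot\|$ for the distance to $2\pi\mathbb Z$. For a cluster $E$ and an example $z$, let $\omega_E(z)$ be the maximum of $\|u\cdot(\phi(z')-\phi(z''))\|$ over the $z',z''$ that coincide with $z$ outside $E$. Put $\omega:=\max_E\min_z\omega_E(z)$. We first show that
$$|u|\le K\omega/2. \tag{6}$$

Take a feature $j=(F,a)$, a cluster $E\supseteq F$, and $z$ with $\omega_E(z)\le\omega$. For $G\subseteq F$, let $z^G$ equal $a$ on $G$, $0$ on $F\setminus G$, and $z$ outside $F$. The vector
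$$\Delta:=\sum_{G\subseteq F}(-1)^{|F\setminus G|}\phi(z^G)$$
is a sum of $2^{|F|-1}$ differences of the kind just considered. Hence $\|u\cdot\Delta\|\le2^{k-1}\omega$.

Consider the coordinate $j'=(F',a')$ of $\Delta$. If some $v\in F$ is not in $F'$, the terms whose sets $G$ differ only in $v$ cancel, and $\Delta_{j'}=0$. If $F\subseteq F'$, only $G=F$ can contribute, since $a'$ has no zeros. Thus $\Delta_j=1$. Every other coordinate is $0$ or $1$, and it can be $1$ only if $j$ is a proper restriction of $j'$, which we write as $j<j'$. Since $|u_j|=\|u_j\|$,
$$|u_j|\le2^{k-1}\omega+\sum_{j'>j}|u_{j'}|. \tag{7}$$

Let $c_m$ be the number of ordered partitions of an $m$-element set. Then $c_m\le m^m$ and $c_m=1+\sum_{l=1}^{m-1}\binom mlc_l$. Multiply (7) by $c_{|F|}$ and sum over $j$. A feature on $m$ variables gets the coefficient $c_m$ on the left and $c_m-1$ on the right. So $\sum_j|u_j|\le d\,k^k2^{k-1}\omega$, which implies (6).

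By (6), there is a cluster $E$ with $\omega_E(z)\ge2|u|/K$ for *every* $z$. If $E\subseteq S_i$, the slice $C_i$ therefore contains distinct $z',z''$ with $\|u\cdot(\phi(z')-\phi(z''))\|\ge2|u|/K$. Using $1-\cos t\ge2\|t\|^2/\pi^2$, we obtain
$$1-\bigl|\mathbb E\,e^{\mathrm iu\cdot\phi(\zeta_i)}\bigr|^2=\sum_{z',z''\in C_i}\nu_i^\beta(z')\nu_i^\beta(z'')\Bigl(1-\cos\bigl(u\cdot(\phi(z')-\phi(z''))\bigr)\Bigr)\ge\frac{16}{\pi^2}\,\frac{g_i(\beta)^2|u|^2}{K^2}.$$
So the $i$th factor of $\Psi(u)$ has modulus at most $\exp(-g_i(\beta)^2|u|^2/(2K^2))$. Multiplying over the $i<n$ with $E\subseteq S_i$ gives the first claim. The second follows on letting $u\to0$. ∎

### Proof of Lemma 1

Take $\beta=\hat\beta$ and $\lambda=\lambda(\hat\beta)$, and put $s:=t_n-\phi(z)$. Each sequence $\zeta_1,\dots,\zeta_{n-1}$ with $T=s$ has probability $e^{\hat\beta\cdot s}$ times a factor that does not depend on $z$. So (1) gives
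$$B_n(z\mid\sigma_n)\propto\nu_n^{\hat\beta}(z)\,\mathbb P(T=s). \tag{8}$$
By (2), $|s-\mathbb ET|\le1+\sqrt d\le2\sqrt d$.

Let $H$ be the covariance matrix of $T$. By Lemma 2, $H\ge\lambda I$. The diagonal entries of $H$ are at most $n$, so $\lambda\le n$ and
$$c:=(2\pi)^{d/2}(\det H)^{1/2}\le(2\pi n)^{d/2}.$$
Put $\rho:=\sqrt{d/\lambda}$. Regularity gives $3\rho r^3=\eta_0\le1/4$. Since $r\ge2$, it follows that $\rho r\le1$.

Let $f(u):=\Psi(u)e^{-\mathrm iu\cdot s}$, so that $\mathbb P(T=s)$ is the average of $f$ over $[-\pi,\pi]^d$. Write $v:=H^{1/2}u$ and $\tau:=\sqrt d\,|u|$. Then $\tau\le\rho|v|$.

Suppose $\tau\le1$. The variables $\xi_i:=u\cdot(\phi(\zeta_i)-\mathbb E\phi(\zeta_i))$ satisfy $|\xi_i|\le\tau$, and their variances $a_i\le\tau^2$ sum to $|v|^2$. By Taylor's formula,
$$|\mathbb Ee^{\mathrm i\xi_i}-1|\le a_i/2,\qquad|\mathbb Ee^{\mathrm i\xi_i}-1+a_i/2|\le\tau a_i/6 .$$
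Since $|\ln(1+w)-w|\le|w|^2$ for $|w|\le1/2$, we get
$$f(u)=\exp\bigl(-|v|^2/2+R+\mathrm iu\cdot(\mathbb ET-s)\bigr),\qquad|R|\le\tfrac5{12}\tau|v|^2. \tag{9}$$

If $|v|\le r$, then $\tau\le\rho r\le1$, so $u$ lies in the cube and (9) applies. The last two terms in the exponent have total modulus at most $\frac5{12}\rho r^3+2\rho r\le\rho r^3$. Hence
$$\bigl|e^{|v|^2/2}f(u)-1\bigr|\le2\rho r^3. \tag{10}$$

Now let $u\in[-\pi,\pi]^d$ have $|v|>r$. If $\tau\le1$, then (9) gives $|f(u)|\le e^{-r^2/12}$. If $\tau>1$, Lemma 2 gives $|f(u)|\le e^{-1/(2\rho^2)}\le e^{-r^2/2}$. In both cases, by (3),
$$c\,|f(u)|\le(2\pi n)^{-d}\le\frac1{2n}. \tag{11}$$

Draw a standard Gaussian vector $G$ in $\mathbb R^d$ and a uniform point $u$ of the cube, and define
$$W_z:=\mathbb P(|G|\le r)+\mathbb I_{\{|G|\le r\}}\Bigl(e^{|G|^2/2}\operatorname{Re}f(H^{-1/2}G)-1\Bigr)+\mathbb I_{\{|H^{1/2}u|>r\}}\,c\operatorname{Re}f(u).$$
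By the substitution $v=H^{1/2}u$, the first two terms together have expectation
$$c\,(2\pi)^{-d}\int_{|H^{1/2}u|\le r}\operatorname{Re}f(u)\,du .$$
The third term accounts for the rest of the cube. So $\mathbb EW_z=c\,\mathbb P(T=s)$. As $c$ does not depend on $z$, (8) becomes (4).

By Markov's inequality, $\mathbb P(|G|>r)\le2^{d/2}e^{-r^2/4}\le1/(2n)$. Together with (10), (11) and $1/n\le\rho$, this yields
$$|W_z-1|\le2\rho r^3+1/n\le3\rho r^3\le\eta .$$

It remains to deal with finite precision. The eigenvalues of $H$ lie in $[1,nd]$. The function $f$ is a product of $n$ explicit sums of at most $D$ terms, and it has a polynomial Lipschitz constant. The factors $c$ and $e^{r^2/2}$ are at most $2^{\operatorname{poly}(n,D)}$. The number $\mathbb P(|G|\le r)$ is given by the power series of the incomplete gamma function. Hence $W_z$ can be computed to $m$ binary places in time $\operatorname{poly}(m,n,D)$, outside an event of probability $2^{-m}$. This exceptional event covers slow generation of $G$ and the cases where $G$ or $u$ is too close to the boundary of the corresponding indicator.

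The comparison with $(1+\eta)U$ is therefore still undecided after time $\operatorname{poly}(m,n,D)$ with probability $O(2^{-m})$. Summing over $m$ gives a polynomial expected time. ∎

### Proof of the Theorem

Step 1 takes polynomial time. Put $b_z:=\mathbb EW_z$. A round of step 3 ends the trial with probability $b_{z_n}/(1+\eta)\ge3/5$, and takes expected polynomial time by Lemma 1. Ordering the labels and deciding whether $p_n>\delta$ need only comparisons of uniform random numbers with efficiently computable quantities. Repeating this for at most $D$ labels proves (a).

For (b) we reverse time, as in (Vovk, 2004). Let $\mathcal H_n$ be the $\sigma$-algebra generated by $\sigma_n$, $x_n$, and the examples and random numbers of all trials after $n$. For $n\ge2$, we have $\mathcal H_n\subseteq\mathcal H_{n-1}$, and $p_n$ is $\mathcal H_{n-1}$-measurable.

We claim that $p_n$ is uniform given $\mathcal H_n$. This is clear if $\sigma_n$ is irregular, so let it be regular. All examples $(x_n,y)$ lie in $C_n$, because $\ell\in S_n$. By (1) and (4),
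$$\mathbb P(y_n=y\mid\mathcal H_n)\propto\hat q(y)\,b_{(x_n,y)} .$$
Since $1-\eta\le W_z\le1+\eta$, a round of step 3 selects $\hat p_n$ with probability $(1-\eta)/(1+\eta)$ and selects $\theta_n$ with probability $(b_{z_n}-1+\eta)/(1+\eta)$. So $\hat p_n$ is eventually selected with probability $(1-\eta)/b_{z_n}$. The factors $b$ cancel:
$$\mathbb P(y_n=y,\ \hat p_n\text{ is selected}\mid\mathcal H_n)\propto\hat q(y).$$
Given $\mathcal H_n$ and this selection, $y_n$ has distribution exactly $\hat q$ and is independent of $\theta_n$ and the $h_y$. Hence $\hat p_n$ is uniform. In the other case the output is $\theta_n$, which is independent of the selection. This proves the claim.

We now show by induction that $(p_1,\dots,p_n)$ is uniform in $[0,1]^n$ given $\mathcal H_n$. The case $n=1$ is the claim. For $n>1$, conditioning first on $\mathcal H_{n-1}$ gives
$$\mathbb P(p_1\le\delta_1,\dots,p_n\le\delta_n\mid\mathcal H_n)=\delta_1\cdots\delta_{n-1}\,\mathbb P(p_n\le\delta_n\mid\mathcal H_n)=\delta_1\cdots\delta_n .$$
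Since $x_n$ and all the $w_i$ are $\mathcal H_n$-measurable, (b) follows. ∎

## B Appendix: Proof of Theorem 2

Since $|\Gamma_n^{(\delta)}|\le D$, we may assume $\epsilon_n\le D$. Put
$$\lambda_*:=\frac{n\gamma}{30JK^2},\qquad\alpha:=\frac{3d\sqrt{n\ln n}}{\lambda_*},\qquad\eta_*:=6r^3\sqrt{d/\lambda_*}.$$
Then, with absolute implied constants,
$$\alpha=O\Bigl(\frac{(2k)^{2k}D^4\sqrt{\ln n}}{\gamma\sqrt n}\Bigr),\qquad\eta_*=O\Bigl(\frac{(2k)^kD^{7/2}(\ln n)^{3/2}}{\sqrt{\gamma n}}\Bigr). \tag{12}$$
If $C$ is large enough, $\epsilon_n\le D$ implies
$$n\ge\max(3,2J),\qquad n\gamma\ge32J\ln n,\qquad n^{-1/2}\le\alpha<1,\qquad\eta_*\le1/4 .$$

### A typical past

Under $q_\beta^\infty$, the distribution of $z_i$ given $w_i$ is $\nu_i^\beta$. Let $\mathcal A$ be the event that both of the following hold:

- for each residue class modulo $J$, the sum of $g_i(\beta)^2$ over the $i<n$ in that class is at least $n\gamma/(4J)$;
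- each coordinate of $\sum_{i<n}\bigl(\phi(z_i)-\mathbb E(\phi(z_i)\mid w_i)\bigr)$ is at most $\sqrt{n\ln n}$ in absolute value.

Each sum in the first item has independent terms in $[0,1]$ and mean at least $n\gamma/(2J)$. By Chernoff's bound it is too small with probability at most $e^{-n\gamma/(16J)}\le n^{-2}$. By Hoeffding's inequality, applied conditionally on the $w_i$, each coordinate in the second item is too large with probability at most $2n^{-2}$. So $\mathbb P(\mathcal A)\ge1-3D/n^2$, and $\mathcal A$ is independent of $x_n$. From now on fix a past in $\mathcal A$ and let $x_n=x$.

### The estimates

Let $t^y$ and $\hat\beta^y$ be the values of $t_n$ and $\hat\beta$ for the candidate label $y$. The slices, and so the functions $\mu$ and $\lambda$, do not depend on $y$.

Replacing $\beta$ by $\beta'$ changes each $\nu_i^\beta(z)$, and each $q_\beta(y\mid x)$, by a factor of at most $e^{\sqrt d|\beta'-\beta|}$ in either direction. Since the schedule is covering and $4e^2<30$, we have $\lambda(\beta')\ge\lambda_*$ in the ball $|\beta'-\beta|\le d^{-1/2}$.

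The Jacobian of $\mu$ is the sum of the covariance matrices of $\phi$ on the $n$ slices. It is non-negative definite everywhere and, by Lemma 2, at least $\lambda_*I$ in the ball. Integrating along a segment gives
$$\lambda_*\min\bigl(|\hat\beta^y-\beta|,d^{-1/2}\bigr)\le|\mu(\hat\beta^y)-\mu(\beta)|\le1+\sqrt d+\sqrt{dn\ln n}\le\lambda_*\alpha/\sqrt d .$$
As $\alpha<1$, every $\hat\beta^y$ lies in the ball, and
$$\sqrt d\,|\hat\beta^y-\beta|\le\alpha. \tag{13}$$
Integrating between two estimates, and using (2) and $|t^y-t^{y'}|\le\sqrt d$, we also get
$$\sqrt d\,|\hat\beta^y-\hat\beta^{y'}|\le3d/\lambda_*\le\alpha/\sqrt n. \tag{14}$$
Moreover, $\lambda(\hat\beta^y)\ge\lambda_*$ implies $\eta\le\eta_*\le1/4$ for each candidate. Thus on $\mathcal A$ all candidate summaries are regular, which is the fact used in Proposition 1.

### The regions

With probability at least $1-2\eta_*$, the first $U$ in step 3 is less than $1-2\eta_*$. Every candidate then receives its plug-in p-value.

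Next, all candidates usually produce the same order $\prec$. Fix a reference candidate and a pair of labels. The difference of their two scores has density at most $\sqrt n$. By (14), passing to another candidate moves this difference by at most $\alpha/\sqrt n$. So the candidates disagree about the pair with probability at most $2\alpha$, and they disagree about some pair with probability at most $|\mathbf Y|^2\alpha$.

Suppose neither exception occurs; this does not involve $\theta_n$. Write $q(y):=q_\beta(y\mid x)$. By (13) and $n^{-1/2}\le\alpha$, the relation $y'\prec y$ implies $q(y')\le e^{2\alpha}q(y)$. Hence the weights
$$\tilde q(y):=\max_{y'\preceq y}q(y')$$
are non-decreasing along $\prec$ and satisfy $q\le\tilde q\le e^{2\alpha}q$. By (13) again, $\hat q\le e^\alpha\tilde q$ for every candidate. So $y$ is excluded whenever
$$\sum_{y'\prec y}\tilde q(y')+\theta_n\tilde q(y)\le e^{-\alpha}\delta .$$

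Let $a_y$ be the probability of this event over $\theta_n$. The vector $a$ spends the budget $e^{-\alpha}\delta$ on the labels in order of increasing weight. It therefore maximises $\sum_ya_y$ over $[0,1]^{\mathbf Y}$ subject to $\sum_ya_y\tilde q(y)\le e^{-\alpha}\delta$. If $a^*$ attains $\operatorname{opt}(x,\delta)$, then $e^{-3\alpha}a^*$ satisfies this constraint. Hence
$$\sum_y(1-a_y)\le\operatorname{opt}(x,\delta)+3\alpha|\mathbf Y| .$$
Adding the exceptional events, we obtain
$$\mathbb E\bigl(|\Gamma_n^{(\delta)}|\bigm|x_n=x\bigr)\le\operatorname{opt}(x,\delta)+|\mathbf Y|\bigl(3\alpha+|\mathbf Y|^2\alpha+2\eta_*+3D/n^2\bigr).$$
By (12) and $|\mathbf Y|\le D$, the last term is at most $\epsilon_n$ for a large enough $C$. ∎

## C Appendix: Exact conditional inference and local limit theorems

### Sampling given a sufficient statistic

Prediction in junction-tree models was developed further by Fedorova et al. (2013). For general log-linear models, the usual route to the conditional distribution is a Markov chain on tables (Diaconis and Sturmfels, 1998). The device of Besag and Clifford (1989) makes a test based on such a chain valid without mixing, but does not ensure that the chain moves.

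The algorithms closest to ours are those of Mano and Takayama (2021) and Mano (2025). They run the kernel (1) with $S_i=V$, the first exactly through hypergeometric polynomials, the second approximately through maximum likelihood. Barber and Janson (2022) obtain approximately valid tests by conditioning on a perturbed estimate. Montanari (2015) showed that reducing data to sufficient statistics can make estimation intractable, which is one reason to keep the $w_i$.

Conditioning on all but a few variables goes back to the coding method of Besag (1974), and $\hat\beta$ is an estimate of that type. Huang and Janson (2020) condition on different sets of variables in different parts of the data, much as our schedules do. For discrete models they permute values among examples with identical neighbouring values, and such repetitions can require a sample size exponential in the degree. Lemma 2 needs no repetitions.

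### Origins of the techniques

Counting integer points by exponential tilting and a high-dimensional local limit theorem is the method of Barvinok and Hartigan (2010). They, and Kuperberg et al. (2017), control the characteristic function away from the origin by short integer combinations, as Lemma 2 does. The use of characteristic functions and local limit theorems in exact simulation is described by Devroye (1986). Step 3 of the transducer is a variant of the two-coin Bernoulli factory (Gonçalves et al., 2017). What is added here is an aperiodicity bound that holds for every structure and every sequence of slices, together with a bounded unbiased estimate of the remainder, which turns the approximation into exact validity.

Exact conditional tests for logistic regression are due to Cox (1958). The proof of Theorem 3 combines the completeness argument of Lehmann and Scheffé (1950) with the additivity of the encryption scheme of Regev (2009). It applies to procedures that are exact for every design. It says nothing against conservative or approximate procedures, or against those that are exact only for most designs.
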